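# Polylogarithmic Hard Violation at Minimax Regret for Constrained Markov Decision Processes with Adversarial Losses and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic Constrained Markov Decision Processes (CMDPs) with adversarial losses and constraints, bandit feedback and unknown transitions, without Slater's condition. For $S$ states, $A$ actions, horizon $H$ and $T$ episodes, the best guarantee stated so far is $\widetilde O((SHA)^{3/2}\sqrt T)$ for both regret and hard violation. The algorithm behind it reads the exact violation of each policy it plays. We show that one random bit about that number suffices for hard violation $(SA\ln T)^{O(1)}$ and regret $O(H\sqrt{SAT\ln(SAT)})+(SA\ln T)^{O(1)}$. The violation thus drops from $\sqrt T$ to polylogarithmic in $T$, and the leading regret term matches the unconstrained lower bound up to a logarithm. The adversary may adapt to the past but does not see the current draw of the policy. Both this restriction and some feedback on the violation are necessary. The result is information-theoretic: the exponent is large and the learner is not computationally efficient.

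## 1 Introduction

A reinforcement learning agent often has to respect a safety or budget requirement while it learns. CMDPs (Altman, 1999) model this situation. A learner is judged by its *regret* against a feasible policy and by its *cumulative constraint violation*. Three modelling choices determine the difficulty.

1. **Hard/Soft Violation.** Soft violation lets safe episodes offset unsafe ones. We study hard violation, which sums the positive parts $z_t$ of the expected episode costs.
2. **Adversarial/Stochastic Constraints.** A fixed constraint can be estimated. An adversarial constraint changes in every episode, and the only promise is that one policy satisfies all of them, possibly with no slack.
3. **Bandit/Full Feedback.** With unknown transitions, neither one trajectory nor the whole cost table determines $z_t$. Feedback about $z_t$ is a separate resource.

The closest work is Anonymous (n.d.). Its Theorem 5 states $\widetilde O((SHA)^{3/2}\sqrt T)$ regret and hard violation for bandit feedback and unknown transitions, and its Section 6 suggests that $\sqrt T$ is optimal for both. Three gaps remain.

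**(G1)** The algorithm of that theorem, `BAG-U`, updates its Lyapunov variable with the exact value of $z_t$, which bandit feedback does not supply. Without it, linear violation is unavoidable (Proposition 2). The printed proof also subtracts upper bounds on bias terms (its Eqns. 82 and 89), so we rely on none of its results.

**(G2)** We know of no violation bound below $\sqrt T$ for adversarial constraints and unknown transitions. Errors in the estimated transitions alone add up to $\sqrt T$.

**(G3)** The factor $(SHA)^{3/2}$ is far from the unconstrained minimax factor $H\sqrt{SA}$.

Table 1: Adversarial constraints, unknown transitions and no Slater condition. Entries of order $\sqrt T$ omit logarithms and lower-order terms.

| Work | Feedback | Regret | Hard violation |
|---|---|---|---|
| Zhu et al. (2025) | stochastic losses, full constraints | $\sqrt T$ | $\sqrt T$ |
| Yu et al. (2026) | full | $\sqrt T$ | $\sqrt T$ |
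| Anonymous (n.d.), as stated | bandit and exact $z_t$ | $(SHA)^{3/2}\sqrt T$ | $(SHA)^{3/2}\sqrt T$ |
| **Theorem 1** | bandit losses and one bit | $H\sqrt{SAT}$ | $(SA\ln T)^{O(1)}$ |
| **Theorem 2** (adversary sees $\pi_t$) | bandit and exact $z_t$ | $H\sqrt{SAT}$ | $H\sqrt{SAT}$ |

**Our Contributions.** We ask: *with no more information than `BAG-U` uses, how small can the hard violation be at optimal regret?*

- Theorem 1, our main result, shows that it can be polylogarithmic in $T$. The learner plays ordinary Markov policies. Its only information about the constraints is an alarm that rings with probability $z_t/H$.
- The main tool is Lemma 2, through which transition errors enter the violation only by their *squares*.
- If the adversary sees the current policy, Theorem 2 gives $\widetilde O(H\sqrt{SAT})$ for both criteria, and Proposition 2 shows that this dependence on $T$ is optimal.

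Sections 2 and 3 cover related work and notation. Section 4 gives a tool for known transitions, and Section 5 derives the theorems for unknown ones. Section 6 gives lower bounds and Section 7 concludes. Deferred proofs are in the appendix.

## 2 Related Works

**Online Learning in MDPs.** Jin et al. (2020) obtained regret $\widetilde O(HS\sqrt{AT})$ with bandit feedback and unknown transitions. Li & Tsuchiya (2026) and Zhang (2026) reached the minimax rate $\widetilde O(H\sqrt{SAT})$. The former combine temporal-difference errors with a logarithmic barrier. Our Lemma 4 uses these two ingredients in Bayesian form.

**Online Learning in CMDPs.** Violation bounded in $T$ is known for stochastic constraints with a strictly feasible policy (Liu et al., 2021; Stradi et al., 2025a). For adversarial constraints, Stradi et al. (2025b) bound soft violation and an approximate regret under bandit feedback. Zhu et al. (2025) and Yu et al. (2026) obtain $\widetilde O(\sqrt T)$ hard violation when the constraint is fully revealed.

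**Online Learning with Constraints.** Sinha & Vaze (2024) obtain $O(\sqrt T)$ regret and $\widetilde O(\sqrt T)$ violation for convex problems. Sinha & Vaze (2025) and Balasundaram et al. (2026) go below $\sqrt T$ violation when the decision set is known and the constraints are revealed. Aggarwal (2026) proves a linear lower bound for noisy constraint values, and Proposition 2(a) is in the same spirit.

Our proof uses minimax duality and posterior potentials, following Russo & Van Roy (2016), Bubeck & Eldan (2016) and Lattimore & Szepesvári (2019). Lemma 1 is a relative-error counterpart of the exploration lemmas of Bubeck & Eldan (2016) and Lattimore (2020), and it works with level sets as the latter does. Lemma 3 uses an Auerbach basis, in the manner of Lewis's (1978) change of density.

## 3 Preliminaries

Let $M=SA\ln(SAT)$, with $A,T\ge2$. We write $X\preceq Y$ if $X\le M^{k'}Y$ for an absolute constant $k'$. The symbol $O^*(Y)$ denotes a quantity $X$ with $|X|\preceq Y$. Plain $O(\cdot)$ hides only absolute constants. We set

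$$\eta=M^{-k_0},\qquad \sigma=\eta^{7},\qquad\kappa=\eta^{11},\qquad K=\eta^{-30}.$$

No hidden exponent $k'$ depends on $k_0$. The absolute constant $k_0$ is chosen last, so large that each of the finitely many hidden factors is at most $\eta^{-1/4}$.

### 3.1 Constrained Markov Decision Process

The $S$ states form layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_H=\{s_H\}$. The unknown transition function $P$ moves from each layer to the next. The index $i=(s,a)$ ranges over the $d\le SA$ non-terminal state-action pairs, and $\pi(i)=\pi(a\mid s)$. In a formula containing both $i$ and $s$, the state $s$ is that of $i$.

The occupancy measure $\rho^{P,\pi}(i)$ is the probability of visiting $i$, and $\rho(s)=\sum_a\rho(s,a)$. In episode $t$ the learner draws a Markov policy $\pi_t$, and the adversary picks $\ell_t\in[0,1]^d$ and $c_t\in[-1,1]^d$. With $\rho_t=\rho^{P,\pi_t}$, define

$$z_t=\langle\rho_t,c_t\rangle^+,\qquad \mathcal Z_T=\sum_{t=1}^T z_t,\qquad \mathcal R_T=\sum_{t=1}^T\langle\rho_t-\rho^{P,\pi^\star},\ell_t\rangle .$$

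The comparator $\pi^\star$ is any fixed *feasible* policy, meaning that $\langle\rho^{P,\pi^\star},c_t\rangle\le0$ always holds.

A *non-anticipating* adversary chooses $(\ell_t,c_t)$ as a function of earlier policies and trajectories. This includes every fixed sequence, for which $\pi^\star$ may be the best feasible policy in hindsight. A *policy-aware* adversary also sees $\pi_t$.

*Bandit feedback* reveals the trajectory and the entries of $\ell_t,c_t$ along it. The *alarm* is a Bernoulli$(z_t/H)$ bit drawn independently of the trajectory. A learner that knows $z_t$ can generate the alarm itself.

### 3.2 Occupancy Measures

Let $P$ and $\pi_0$ have positive entries, and define the box

$$\mathcal B(\pi_0,r)=\{\pi:\ |\pi(i)/\pi_0(i)-1|\le r\text{ for all }i\}.$$

The box constraints are linear in the occupancy measure. Hence the image of a box under $\pi\mapsto\rho^{P,\pi}$ is a polytope *for every* $P$.

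The likelihood ratio of a trajectory or prefix under $\pi$ versus $\pi_0$ does not depend on $P$. On the box it is within $2Hr$ of $1$, provided $Hr\le1/8$.

Let $\mathsf A$ be the advantage function of $\pi_0$ for transitions $P$ and cost $c$, so that $\sum_a\pi_0(i)\mathsf A(i)=0$. The performance difference identity (Kakade & Langford, 2002) says that, for every $\pi$,

$$\langle\rho^{P,\pi}-\rho^{P,\pi_0},c\rangle=\sum_i\rho^{P,\pi}(i)\mathsf A(i)=\sum_i\rho^{P,\pi_0}(i)\mathsf A(i)\alpha^{P,\pi}(i),\tag{1}$$

where

$$\alpha^{P,\pi}(i)=\frac{\rho^{P,\pi}(i)}{\rho^{P,\pi_0}(i)}-\frac{\rho^{P,\pi}(s)}{\rho^{P,\pi_0}(s)}=\frac{\rho^{P,\pi}(s)}{\rho^{P,\pi_0}(s)}\Big(\frac{\pi(i)}{\pi_0(i)}-1\Big).\tag{2}$$

The vector $\alpha^{P,\pi}$ is linear in $\rho^{P,\pi}$.

### 3.3 Hellinger Distance

For nonnegative vectors let $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Its square is jointly convex and does not increase under marginalization. For distributions, $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$. We use three more facts.

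- **(H1)** $\sum|p-p'||U|\le2\,\mathsf h(p,p')(\sum p'U^2)^{1/2}+\mathsf h^2(p,p')\|U\|_\infty$.
- **(H2)** For joint laws of a pair, $\sum_xp(x)\,\mathsf h^2(p(\cdot|x),p'(\cdot|x))\le4\mathsf h^2(p,p')$.
- **(H3)** Two Markov chains with the same start and kernels $Q_j,Q'_j$ have path laws at distance at most $\sum_j(\mathbb E\,\mathsf h^2(Q_j,Q_j'))^{1/2}$. The expectation is under the first chain.

(H1) follows from $|p-p'|\le2\sqrt{p'}\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2$. (H2) is the triangle inequality through $p(x)p'(y|x)$. (H3) follows by changing one kernel at a time.

## 4 Known Transition Function

If $P$ is known, the violation is an unknown convex function of a point that the learner controls. When no point is informative, this function is concentrated at every point under the learner's posterior. The next lemma says that its minimum is then concentrated too. All random functions below are continuous and have finitely many realizations.

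**Lemma 1.** *Let $\mathcal K\subset\mathbb R^d$ be compact and convex, and let $F:\mathcal K\to[0,\infty)$ be a random convex function. Let $\bar F$ be any function with $v=\inf_{\mathcal K}\bar F>0$, and let $0<\kappa'\le1/2$. If $\mathbb E|F(z)-\bar F(z)|\le\kappa'\bar F(z)$ for all $z$, then*

$$\mathbb E\,|\min F-v|\le O\big(d^5\kappa'\ln(1/\kappa')\big)\,v .$$

*Proof.* See Appendix A.1. □

## 5 Unknown Transition Function

### 5.1 Convexity in Unknown Coordinates

Now each hypothesis $\theta$ has its own coordinates $\rho_\theta^\pi=\rho^{P_\theta,\pi}$, in which its violation is convex. The learner has only reference coordinates $\hat\rho^\pi=\rho^{\hat P,\pi}$. All these transition functions have positive entries.

If the two coordinate systems are at distance $\epsilon$, a direct use of Lemma 1 needs $v\gg\epsilon$. The next lemma needs only $v\gg\epsilon^2$. Its proof applies Lemma 1 once to evaluate a Moreau-type envelope and once to minimize it.

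**Lemma 2.** *Let $\mathcal B$ be a box, let $F_\theta\ge0$ be a random function on $\mathcal B$, and let $\bar F\ge v>0$ be continuous. Suppose that:*

*(a) $\mathbb E|F_\theta(\pi)-\bar F(\pi)|\le\kappa\bar F(\pi)$ for all $\pi$;*

*(b) $\mathsf h^2(\rho_\theta^\pi,\hat\rho^\pi)\le\kappa^2v$ for all $\theta,\pi$;*

*(c) each $F_\theta(\pi)$ is within $\kappa v$ of a continuous convex function of $\rho^\pi_\theta$;*

*(d) for each $\theta$ and $\pi'\in\mathcal B$, $F_\theta(\pi)$ is within $\kappa(v+\mathsf h^2(\hat\rho^\pi,\hat\rho^{\pi'}))$ of a continuous convex function of $\hat\rho^\pi$.*

*Then $\mathbb E\min_{\mathcal B}F_\theta\ge(1-\eta^{10})v$.*

*Proof.* See Appendix A.2. □

### 5.2 Reduction to a Bayesian Problem

**Rounding.** Let $\delta=(SAT)^{-4}$. Let $\Theta$ be the set of pairs $\theta=(P_\theta,\pi^\star_\theta)$ whose entries are positive multiples of $\delta$, and write $x_\theta=\rho^{P_\theta,\pi^\star_\theta}$. Then $\ln|\Theta|\preceq1$ and $x_\theta(i)\ge\delta^2$.

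A *rounded instance* consists of some $\theta\in\Theta$ and a non-anticipating adversary. In it we redefine

$$z_t=\big(\langle\rho_t,c_t\rangle-\langle x_\theta,c_t\rangle^+\big)^+,$$

so that the comparator has zero violation automatically.

The learner replaces the loss seen at step $j$ by a Bernoulli bit $\tilde\ell_j$ with that mean. Its observation consists of the trajectory, these bits and the alarm. It plays from a finite set $\Pi_0$ that approximates every policy entrywise within $\eta\delta$. It therefore has finitely many deterministic strategies.

**The posterior.** Fix a finitely supported prior on rounded instances and a history before episode $t$. Let $\mu$ be the posterior of $\theta$. Conditionally on $\theta$ and the history, define:

- $\ell_\theta$, the mean of $\ell_t$;
- $\mathbb P^\pi_\theta$, the law of the trajectory and loss bits under $\pi$;
- $G_\theta(\pi)$, the alarm probability under $\pi$.

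A distribution in the subscript, as in $\mathbb P_\mu^\pi$, denotes a mixture. We have $G_\theta(\pi)=\Gamma_\theta(\rho^\pi_\theta)$, where $\Gamma_\theta:\mathbb R^d\to[0,\infty)$ is convex, $1$-Lipschitz in $\|\cdot\|_1$, and zero at $x_\theta$. The expected regret of the episode is $\mathrm{reg}(\pi)=\mathbb E_\mu\langle\rho_\theta^\pi-x_\theta,\ell_\theta\rangle$.

**Potentials.** Put $m=\mathbb E_\mu x_\theta$ and $\Psi_1(\mu)=\sum_i\ln m(i)$. Put

$$\Psi_2(\mu)=\min_{f_1,\dots,f_d,\ q}\Big\{\mathbb E_\mu\Big[w_\theta\ln\frac e{q(\theta)}\Big]+\delta^3\sum_j\|f_j\|_2-\ln|\det(f_1,\dots,f_d)|\Big\}.$$

Here $f_j\in\mathbb R^d$, $q$ is a distribution on $\Theta$, and $w_\theta=1+\sum_j|\langle f_j,x_\theta\rangle|$. From now on $w$ and $q$ refer to a minimizer. The weights emphasize unlikely hypotheses that point in unusual directions.

Let $J_1(\pi)$ and $J_2(\pi)$ be the expected decreases of $\Psi_1$ and $\Psi_2$ when $\pi$ is played.

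**Lemma 3.** *We have $|\Psi_2|\preceq1$, $W:=\mathbb E_\mu w_\theta\le d+1$ and $q=w\mu/W$. For all $f\in\mathbb R^d$ and all $\theta$,*

$$|\langle f,x_\theta\rangle|\preceq w_\theta\big(\mathbb E_{\theta'\sim\mu}|\langle f,x_{\theta'}\rangle|+\delta^3\|f\|_2\big).\tag{3}$$

*Moreover, $J_2(\pi)$ is at least the mutual information between $\theta\sim q$ and the observation.*

*Proof.* See Appendix A.3. □

Let $\mu^i(\theta)=\mu(\theta)x_\theta(i)/m(i)$. Taking coordinate vectors in (3), and using $w\ge1$, gives

$$x_\theta(i)\preceq w_\theta\, m(i),\qquad\mu^i\preceq q,\qquad\mu\le Wq.\tag{4}$$

**The reference model.** Define

$$\hat P(\cdot|i)=\mathbb E_{\mu^i}P_\theta(\cdot|i),\qquad\hat\ell(i)=\mathbb E_{\mu^i}\ell_\theta(i),\qquad\bar\pi(i)=m(i)/m(s)\ge\delta .$$

Averaging the flow equations of the $x_\theta$ shows that $\hat\rho^{\bar\pi}=m$. Also $\langle m,\hat\ell\rangle=\mathbb E_\mu\langle x_\theta,\ell_\theta\rangle$. Set

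$$\Delta(\pi)=\langle\hat\rho^\pi-m,\hat\ell\rangle,\qquad\bar G=\mathbb E_qG_\theta,\qquad I(\pi)=\mathbb E_q\Big(\sqrt{G_\theta(\pi)}-\sqrt{\bar G(\pi)}\Big)^2,$$

$$\zeta_i=\mathsf h(\mathbb P^{\bar\pi}_\mu,\mathbb P^{\bar\pi}_{\mu^i}),\qquad\zeta^2=\sum_i\zeta_i^2,\qquad\epsilon^2=\frac1T+\mathbb E_{(\theta,\theta')\sim q\otimes q}\,\mathsf h^2(\mathbb P_\theta^{\bar\pi},\mathbb P_{\theta'}^{\bar\pi}).$$

An observation multiplies $m(i)$ by its likelihood ratio under $\mu^i$ versus $\mu$. So $J_1$ is the sum over $i$ of the KL divergences between the observation laws under $\mu$ and $\mu^i$. Replacing $\bar\pi$ by a policy in $\mathcal B(\bar\pi,4\eta)$ changes the squared Hellinger distances above by a factor of at most $2$. For every $\pi$ in this box, therefore,

$$\zeta^2\le2J_1(\pi),\qquad\epsilon^2\le1/T+8J_2(\pi),\qquad I(\pi)\le J_2(\pi).\tag{5}$$

Let $p_\theta^\pi$ and $\hat p^\pi$ be the trajectory laws under $P_\theta$ and $\hat P$.

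**Lemma 4.** *We have $\zeta\preceq\epsilon$. There are numbers $\epsilon_\theta\ge0$ with $\mathbb E_q\epsilon_\theta^2\preceq\epsilon^2$ such that, for all $\pi\in\mathcal B(\bar\pi,4\eta)$,*

$$\mathsf h(p^\pi_\theta,\hat p^\pi)+\mathsf h(\rho_\theta^\pi,\hat\rho^\pi)\preceq\epsilon_\theta,\tag{6}$$

$$\mathrm{reg}(\pi)\le\Delta(\pi)+5H\zeta+O^*(\eta\epsilon+\epsilon^2).\tag{7}$$

*Proof.* See Appendix A.4. □

The central step bounds the alarm probability by the information gained, with no square root.

**Proposition 1.** *Let $\xi=12H\zeta+\sqrt\eta\,\epsilon+K\epsilon^2$. Some finitely supported distribution on $\mathcal B(\bar\pi,3\eta)$ satisfies*

$$\mathbb E\,\bar G(\pi)\le K\big(\mathbb E\,I(\pi)+\epsilon^2\big)\qquad\text{and}\qquad\mathbb E\,\Delta(\pi)\le\xi .$$

*Proof.* See Appendix A.5. □

### 5.3 Bandit Feedback and a Non-anticipating Adversary

**Algorithm 1** `Bayes`$(Q)$, for a prior $Q$. In each episode:

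1. Compute the posterior under $Q$ given the whole history.
2. Draw a policy from the distribution of Proposition 1.
3. Play an entrywise nearest policy in $\Pi_0$ and record the observation.

Step 3 keeps the policy in $\mathcal B(\bar\pi,4\eta)$ and changes $\Delta$ and each $G_\theta$ by at most $1/T$. The value of $I$ before this step is at most twice its value afterwards, plus $8/T$. By (4), (5), (7) and Proposition 1, conditionally on the history,

$$\Pr[\text{alarm}]\preceq K\big(\mathbb E J_2(\pi_t)+1/T\big),\qquad\mathbb E\,\mathrm{reg}(\pi_t)\le17H\zeta+2\sqrt\eta\,\epsilon+2K\epsilon^2 .$$

The decreases of the potentials telescope. Hence $\mathbb E\sum_t\zeta^2\le4d\ln(1/\delta)$ and $\mathbb E\sum_t\epsilon^2\preceq1$. By Cauchy–Schwarz, the Bayesian regret is at most

$$R=34H\sqrt{dT\ln(1/\delta)}+\sqrt T+O^*(K).$$

From *any* history of positive likelihood under $Q$, the expected number of further alarms is at most an integer $B\preceq K$. Put $n_0=2B\lceil\log_2T\rceil$. Markov's inequality, applied after every $2B$ alarms, shows that $n_0$ alarms occur with probability at most $1/T$.

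**Both criteria at once.** Take any two priors $Q_R$ and $Q_Z$. Run `Bayes`$(Q_R)$ until $n_0$ alarms have occurred or the history becomes impossible under $Q_R$. Then switch to `Bayes`$(Q_Z)$, playing arbitrarily on histories impossible under $Q_Z$.

Under $Q_R$ the switch has probability at most $1/T$, so the expected regret is at most $R+2H$. Under $Q_Z$ the expected number of alarms is at most $n_0+B$, so the expected violation is at most $H(n_0+B)$.

Consider the zero-sum game in which the opponent picks a rounded instance and one of the two payoffs

$$\mathbb E\mathcal R_T-R-2H,\qquad\mathbb E\mathcal Z_T-H(n_0+B).$$

A finitely supported mixed strategy of the opponent is a weighted pair $(Q_R,Q_Z)$, and we have just answered it with payoff at most $0$. By von Neumann's minimax theorem, for each finite set of opponent moves, some mixed strategy of the learner has payoff at most $0$ against all of them. The learner's mixed strategies form a compact simplex. By the finite intersection property, one of them works against every move.

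**Undoing the rounding.** Given a true instance, choose $\theta\in\Theta$ whose rows are within total variation $SA\delta$ of those of $(P,\pi^\star)$. Keep the same adversary. Trajectory laws change by at most $\lambda=2HSA\delta$ in total variation, and values change by at most $2H\lambda$. Since $\pi^\star$ is feasible, alarm probabilities change by at most $4\lambda$.

The two interactions can thus be coupled to agree with probability at least $1-5T\lambda$. Both expected criteria change by $O(HT^2\lambda)=O(1)$. This proves the main theorem.

**Theorem 1.** *There is an absolute constant $k$ with the following property. For every layered state space, action set and $T$, there is a randomized learner that plays Markov policies and observes only its trajectories, the losses along them and the alarms. For every transition function, every non-anticipating adversary and every feasible $\pi^\star$, it satisfies*

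$$\mathbb E[\mathcal R_T]\le O\big(H\sqrt{SAT\ln(SAT)}\big)+\big(SA\ln(SAT)\big)^k,\qquad\mathbb E[\mathcal Z_T]\le\big(SA\ln(SAT)\big)^k .$$

### 5.4 Bandit Feedback and a Policy-aware Adversary

Now give the learner bandit feedback and $z_t$, as in `BAG-U`. It draws $\chi_t\sim\text{Bernoulli}(\min\{1,Tz_t\})$ and also records Bernoulli bits for the loss $\ell'_t=(1+\chi_tc_t)/2$ along the trajectory. In a rounded instance,

$$\mathbb E z_t\le2\,\mathbb E\langle\rho_t-x_\theta,\ell_t'\rangle+1/T.$$

Let the Bayesian strategy play a policy of $\Pi_0$ nearest to $\bar\pi$, so that $\Delta\le1/T$. This policy is determined by the history, and so are the conditional laws of $\ell_t$ and $\ell_t'$ given $\theta$. Holding those laws fixed, (7) and the first two bounds of (5) apply to each of the two losses.

The Bayesian regret is therefore at most $R$, and the expected further violation from any history is at most $2R+1$. Repeat the switching and minimax argument with $B=\lceil(2R+1)/H\rceil$. Undoing the rounding now costs $O(H^2T^3\lambda)=O(1)$.

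**Theorem 2.** *With bandit feedback and the values $z_t$, some learner guarantees, against every policy-aware adversary,*

$$\max\{\mathbb E[\mathcal R_T],\mathbb E[\mathcal Z_T]\}\le O\big(H\sqrt{SAT}\ln^{3/2}(SAT)\big)+M^{O(1)}.$$

## 6 Optimality of the bounds

**Minimax Optimality.** With $c_t=0$ the problem is an unconstrained MDP. Its minimax regret is $\Omega(H\sqrt{SAT})$ in the parameter ranges of Jin et al. (2018) and Domingues et al. (2021), with $S$ counting the states of all layers. The leading term of Theorem 1 is within $O(\sqrt{\ln(SAT)})$ of this bound. Neither modelling assumption of Theorem 1 can be dropped.

**Proposition 2.** *Even with zero losses and constant $S,A,H$, every learner has worst-case expected hard violation:*

*(a) at least $T/6$ with bandit feedback alone, for known transitions and fixed sequences;*

*(b) $\Omega(\sqrt T)$ with full feedback but no alarm, for unknown transitions and fixed sequences;*

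*(c) $\Omega(\sqrt{T/\ln T})$ with bandit feedback and exact $z_t$, for known transitions and policy-aware adversaries.*

*Proof.* See Appendix A.6. □

Part (b) shows that, for hard violation, the alarm can be worth more than the entire cost table.

**Constant Factors.** We have not optimized $k$, and the proof gives a large value. For fixed $S$ and $A$, the improvement over $\sqrt T$ takes effect only at very large $T$.

## 7 Conclusion

Unknown transitions do not force $\sqrt T$ hard violation. One bit per episode permits polylogarithmic violation at the unconstrained minimax regret, without any strictly feasible policy. Two problems remain open: the best polynomial dependence on $S,A,H$, and a computationally efficient learner.

### Broader Impact Statement

The guarantees concern expected costs and are asymptotic. They do not certify that any single trajectory is safe.

## A Appendix

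### A.1 Proof of Lemma 1 in Section 4

The convex function $f=\mathbb EF$ satisfies $|f-\bar F|\le\kappa'\bar F$. So $|\min f-v|\le\kappa'v$, and $u=|F-f|/f$ has $\mathbb Eu(z)\le4\kappa'$. Rescale so that $\min f=1$. Evaluating at a minimizer of $f$ gives $\mathbb E(\min F-1)^+\le4\kappa'$. It remains to prove

$$\Pr[\min F\le1-\omega]\le O(d^5\kappa'/\omega)\qquad(0<\omega\le1),\tag{8}$$

since integrating over $\omega\in[\kappa',1]$ then gives the lemma.

Work in the affine hull of $\mathcal K$. The case of a single point is trivial. Put $r_0=1/(100d^2)$, $\tau=r_0\omega/2$ and $\mathcal K_0=\{f\le1+\tau\}$. Normalize so that $\mathcal K_0$ has centroid $0$ and volume $1$. Let

$$\mathcal K_1=\mathcal K\cap(1+1/d)\mathcal K_0,\qquad\mathcal K_2=\{f\le1+\tau+r_0\tau\}.$$

Then $\operatorname{vol}\mathcal K_1\le e$. By convexity, $\mathcal K_2$ lies in the $(1+r_0)$-dilate of $\mathcal K_0$ about a minimizer of $f$, so $\operatorname{vol}\mathcal K_2\le1+2dr_0$.

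Fix a realization with $F(x)\le1-\omega$ for some $x$. Let $g$ be the gauge of $x$ with respect to $\mathcal K_0$, and let $r=\min\{r_0,1/(dg)\}$. For $z\in\mathcal K_0$, the point $z'=(1-r)z+rx$ lies in $\mathcal K_1$. Convexity gives $F(z')\le1+\tau+2u(z)-r\omega$.

If $f(z')\ge1+\lambda$ with $\lambda\in[0,1]$, then $F(z')\ge1+\lambda-2u(z')$. In that case

$$2u(z)+2u(z')\ge\lambda-\tau+r\omega.\tag{9}$$

*Case $r=r_0$.* With $\lambda=0$, the right side of (9) equals $\tau$ on all of $\mathcal K_0$.

*Case $r<r_0$.* Here $rg=1/d$ and $g\ge2$. Choose a linear $\phi$ with $\phi\le1$ on $\mathcal K_0$ and $\phi(x)=g$. Then $\phi(z')-\phi(z)\ge1/(2d)$.

The function $1-\phi$ is nonnegative with mean $1$ on $\mathcal K_0$, so $\phi\ge-1$ on at least half of $\mathcal K_0$. Let $\chi=(1+\phi)^+$, which is at most $2$ on $\mathcal K_0$ and at most $3$ on $\mathcal K_1$. Let $E=\{z\in\mathcal K_0:z'\notin\mathcal K_2\}$. Changing variables outside $E$ gives

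$$\int_{\mathcal K_0}\chi+\frac1{4d}\le\int_{\mathcal K_0}\chi(z')\,dz\le3\operatorname{vol}E+(1+2dr_0)\Big(\int_{\mathcal K_0}\chi+6dr_0\Big).$$

Hence $3\operatorname{vol}E\ge1/(4d)-11dr_0$, and $\operatorname{vol}E\ge1/(25d)$. On $E$ we may take $\lambda=\tau+r_0\tau$, and the right side of (9) is at least $r_0\tau$.

In both cases, integrating (9) gives $6\int_{\mathcal K_1}u\ge r_0\tau/(25d)=\Omega(\omega/d^5)$. Since $\mathbb E\int_{\mathcal K_1}u\le4e\kappa'$, Markov's inequality proves (8). □

### A.2 Proof of Lemma 2 in Section 5.1

By taking positive parts, we may assume that the convex functions in (c) and (d) are nonnegative. The map $\pi\mapsto\hat\rho^\pi$ is a bijection from $\mathcal B$ onto a polytope $\mathcal K$. For $y\in\mathcal K$, define

$$\Phi_\theta(y)=\min_{\pi\in\mathcal B}\{F_\theta(\pi)+\mathsf h^2(\hat\rho^\pi,y)\}.$$

Define $\bar\Phi(y)\ge v$ in the same way from $\bar F$. Put $\kappa_1=d^5\kappa\ln(1/\kappa)$.

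*Evaluating the envelope.* Fix $y=\hat\rho^{\pi'}$. Let $\tilde F_\theta$ be the convex function from (d) plus $\mathsf h^2(\cdot,y)$. By (a) and (d), Lemma 1 applies to it with reference function $\bar F+\mathsf h^2(\cdot,y)$ and $\kappa'=2\kappa$. Condition (d) also gives $|\min\tilde F_\theta-\Phi_\theta(y)|\le\kappa(v+\Phi_\theta(y))$. Together these give

$$\mathbb E|\Phi_\theta(y)-\bar\Phi(y)|\le O(\kappa_1)\bar\Phi(y).$$

*Minimizing the envelope.* Let $F'_\theta$ be the convex function from (c), and put

$$\Phi'_\theta(y)=\min_{\pi\in\mathcal B}\{F'_\theta(\rho_\theta^\pi)+\mathsf h^2(\rho_\theta^\pi,y)\}.$$

This is a partial minimum of a jointly convex function over a polytope, so it is convex in $y$. By (b) and the triangle inequality,

$$|\mathsf h^2(\rho^\pi_\theta,y)-\mathsf h^2(\hat\rho^\pi,y)|\le2\kappa\sqrt v\,\mathsf h(\hat\rho^\pi,y)+\kappa^2v\le\kappa\,\mathsf h^2(\hat\rho^\pi,y)+2\kappa v.$$

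Thus $|\Phi'_\theta-\Phi_\theta|\le3\kappa(v+\Phi_\theta)$, and so $\mathbb E|\Phi'_\theta(y)-\bar\Phi(y)|\le O(\kappa_1)\bar\Phi(y)$. A second application of Lemma 1 gives

$$\mathbb E\min\Phi_\theta'\ge\big(1-O(d^{10}\kappa\ln^2(1/\kappa))\big)v.$$

Finally, $\min\Phi_\theta=\min F_\theta$, so $\min\Phi'_\theta\le(1+3\kappa)\min F_\theta+3\kappa v$. Since $\kappa=\eta^{11}$, the lemma follows for large $k_0$. □

### A.3 Proof of Lemma 3 in Section 5.2

By Hadamard's inequality, the objective is at least $\sum_j(\delta^3\|f_j\|_2-\ln\|f_j\|_2)$. So the minimum is attained and is at least $-3d\ln(1/\delta)$. The standard basis and uniform $q$ show that $\Psi_2\preceq1$. For fixed $f_j$, the optimal $q$ is $w\mu/W$.

For fixed $q$, the objective is a constant plus $\sum_j\|f_j\|_*-\ln|\det(f_1,\dots,f_d)|$, where

$$\|f\|_*=\mathbb E_\mu\big[|\langle f,x_\theta\rangle|\ln(e/q(\theta))\big]+\delta^3\|f\|_2 .$$

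Optimality under rescaling gives $\|f_j\|_*=1$, and hence $W\le d+1$.

Suppose $f=\sum_ja_jf_j$ has $\|f\|_*=1$. Replacing $f_j$ by $f$ multiplies the determinant by $a_j$, so $|a_j|\le1$. Therefore $|\langle f,x_\theta\rangle|\le w_\theta\|f\|_*$ for every $f$.

Let $L=\ln(2(d+1)|\Theta|)\preceq1$. Since $q(\theta)(\ln(e/q(\theta))-L)^+\le e^{-L}$, we get

$$\|f\|_*\le L\,\mathbb E_\mu|\langle f,x_\theta\rangle|+W|\Theta|e^{-L}\|f\|_*+\delta^3\|f\|_2 .$$

The middle coefficient is at most $1/2$, which proves (3).

After an observation, bound the new potential by keeping the $f_j$ and updating $q$ by Bayes' rule. This lowers the objective, in expectation, by $W$ times the mutual information under $q$. Finally, $W\ge1$. □

### A.4 Proof of Lemma 4 in Section 5.2

An omitted policy superscript means $\bar\pi$. Convexity of $\mathsf h^2$ and (4) give $\zeta\preceq\epsilon$. Define

$$\epsilon_\theta^2=\sum_i\rho_\theta(i)\big[\mathsf h^2(P_\theta(\cdot|i),\hat P(\cdot|i))+(\ell_\theta(i)-\hat\ell(i))^2\big].$$

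By convexity and $\mu^i\preceq q$, the bracket is $\preceq$ the average over $\theta'\sim q$ of the same bracket with $(P_{\theta'},\ell_{\theta'})$ in place of $(\hat P,\hat\ell)$. Apply (H2) to the law of $(\tilde\ell_j,s_{j+1})$ given $(s_j,a_j)$. This yields $\mathbb E_q\epsilon_\theta^2\preceq\epsilon^2$. Fact (H3), the bounded likelihood ratio and marginalization give (6).

For (7), start from

$$\mathrm{reg}(\pi)-\Delta(\pi)=\mathbb E_\mu\big[\langle\rho^\pi_\theta,\ell_\theta\rangle-\langle\hat\rho^\pi,\hat\ell\rangle\big].$$

The bracket equals $\sum_\tau\Lambda_\pi(\tau)[p_\theta(\tau)\ell_\theta(\tau)-\hat p(\tau)\hat\ell(\tau)]$. Here $\ell(\tau)$ is the total loss of trajectory $\tau$, and $\Lambda_\pi=1+O(H\eta)$ is the likelihood ratio to $\bar\pi$. The terms multiplying $\Lambda_\pi$ have absolute sum $\preceq\epsilon_\theta$. So replacing $\pi$ by $\bar\pi$ costs $O^*(\eta\epsilon)$, and it remains to bound $\mathrm{reg}(\bar\pi)$.

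Let $\hat V,\hat Q$ be the value functions of $\bar\pi$ for $(\hat P,\hat\ell)$. For $i$ in layer $j$, put

$$\mathrm{TD}_i=\mathbf 1\{(s_j,a_j)=i\}\big(\tilde\ell_j+\hat V(s_{j+1})-\hat Q(i)\big).$$

Telescoping gives $\mathrm{reg}(\bar\pi)=\sum_i\mathbb E_{\mathbb P_\mu}\mathrm{TD}_i$. We compare each term with its value under $\mu^i$.

We have $\mathbb E_{\mathbb P_\theta}\mathrm{TD}_i=\rho_\theta(i)e_\theta(i)$, where $e_\theta=\ell_\theta-\hat\ell+(P_\theta-\hat P)\hat V$. By construction $\mathbb E_{\mu^i}e_\theta(i)=0$. Hence

$$\mathbb E_{\mathbb P_{\mu^i}}\mathrm{TD}_i=\mathbb E_{\mu^i}\big[(\rho_\theta(i)-m(i))e_\theta(i)\big]=O^*(\epsilon^2).$$

The last step uses (4) and the pointwise inequality behind (H1), together with

$$|\sqrt{\rho_\theta(i)}-\sqrt{m(i)}|\preceq\epsilon_\theta,\qquad\sqrt{\rho_\theta(i)}\,|e_\theta(i)|\preceq\epsilon_\theta,\qquad|e_\theta(i)|\le H.$$

Next, $\sum_i\mathrm{TD}_i^2\le2H+2U$, where $U=\sum_j(\hat V(s_{j+1})-(\hat P\hat V)(s_j,a_j))^2\le H^3$. Under $\hat p$, the summands of $U$ are squared martingale increments of a total loss in $[0,H]$. So $\mathbb E_{\hat p}U\le H^2$. Using $p_\theta\le2\hat p+2(\sqrt{p_\theta}-\sqrt{\hat p})^2$, we obtain

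$$\sum_i\mathbb E_{\mathbb P_\mu}\mathrm{TD}_i^2\le6H^2+O^*(\epsilon^2).$$

By (H1) and Cauchy–Schwarz,

$$\sum_i\big|\mathbb E_{\mathbb P_\mu}\mathrm{TD}_i-\mathbb E_{\mathbb P_{\mu^i}}\mathrm{TD}_i\big|\le2\zeta\sqrt{6H^2+O^*(\epsilon^2)}+H\zeta^2\le5H\zeta+O^*(\epsilon^2).\qquad\square$$

### A.5 Proof of Proposition 1 in Section 5.2

Suppose the proposition fails. We construct a penalized objective that is concentrated at every policy. We then show that many hypotheses can improve on its minimum, which contradicts Lemma 2.

**Step 1: the objective.** Let $\mathcal N=\mathcal B(\bar\pi,3\eta)$. The points $(\bar G-KI-K\epsilon^2,\ \Delta-\xi)(\pi)$, for $\pi\in\mathcal N$, form a compact subset of $\mathbb R^2$. Its convex hull misses the closed negative quadrant. So some nonnegative combination of the two coordinates is positive on $\mathcal N$. The first coefficient is nonzero because $\Delta(\bar\pi)=0<\xi$. Hence, for some $\beta\ge0$,

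$$\bar G+\beta\Delta\ge KI+K\epsilon^2+\beta\xi\quad\text{on }\mathcal N.\tag{10}$$

Let $b(\pi)=\eta^{-2}\sum_i(\pi(i)/\bar\pi(i)-1)^2$. Let $\pi_0$ minimize $(2\bar G+\beta\Delta)/(1-b)$ over $\{b<1\}\subset\mathcal B(\bar\pi,\eta)$, and let $v$ be the minimum. It is attained because, by (10), the numerator is bounded away from zero.

Put $\psi=\beta\Delta+vb$ and $\bar F=2\bar G+\psi$. On $\mathcal N$ we have $\bar F\ge v=\bar F(\pi_0)$ and $\bar F\ge\bar G+KI$. Since $v\ge K\epsilon^2+\beta\xi$,

$$\epsilon^2\le\eta^{30}v,\qquad\beta\xi\le v,\qquad\beta\epsilon\le v/\sqrt\eta,\qquad\beta\le vT.\tag{11}$$

Cauchy–Schwarz gives, on $\mathcal N$,

$$\mathbb E_q|G_\theta-\bar G|\le2\sqrt{I\bar G}\le(\bar G+KI)/\sqrt K\le\eta^{15}\bar F.\tag{12}$$

From now on we work in $\mathcal B=\mathcal B(\pi_0,\sigma)\subset\mathcal N$. We write $\rho_\theta^0,\hat\rho^0$ for the occupancy measures of $\pi_0$, and $\alpha_\theta^\pi,\hat\alpha^\pi$ for (2) under $P_\theta,\hat P$.

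**Step 2: linearizing the penalty.** Let $\hat{\mathsf A}$ be the advantage of $\pi_0$ for $(\hat P,\hat\ell)$, and let $\lambda_i=\pi_0(i)/\bar\pi(i)$. Define $\gamma=\gamma'+\gamma''$ by

$$\gamma'(i)=\beta\hat\rho^0(i)\hat{\mathsf A}(i),\qquad\gamma''(i)=2v\eta^{-2}\lambda_i(\lambda_i-1).$$

By (1), $\beta\Delta(\pi)-\beta\Delta(\pi_0)=\langle\gamma',\hat\alpha^\pi\rangle$. By (2), $\alpha^{P,\pi}=\pi/\pi_0-1+O(H\sigma^2)$ on $\mathcal B$, for every $P$. Expanding the quadratic $b$ gives

$$\psi(\pi)=\psi(\pi_0)+\langle\gamma,\hat\alpha^\pi\rangle+O^*(\sigma^2v\eta^{-2}).\tag{13}$$

The ratio $\rho^{P,\pi}(s)/\rho^{P,\pi_0}(s)$ is the conditional mean, given a visit to $s$, of the prefix likelihood ratio, which is $1+O(H\sigma)$. Let $\mathsf h_s$ be the Hellinger distance between the conditional prefix laws of $\pi_0$ under $\hat P$ and $P_\theta$. Then $|\hat\alpha^\pi(i)-\alpha^\pi_\theta(i)|\le O(H\sigma^2)\mathsf h_s$. By (H2) and (6), $\sum_s\hat\rho^0(s)\mathsf h_s\preceq\epsilon_\theta$. Therefore

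$$\psi(\pi)=\psi(\pi_0)+\langle\gamma,\alpha_\theta^\pi\rangle+O^*\big(\sigma^2(\beta\epsilon_\theta+v\eta^{-2})\big).\tag{14}$$

**Step 3: a step towards each comparator.** Call $s$ *regular* for $\theta$ if $|\hat\rho^0(s)/\rho_\theta^0(s)-1|\le\eta^2$. Set $y_\theta(s)=\hat\rho^0(s)/\rho^0_\theta(s)-1$ at regular states, and $y_\theta(s)=0$ elsewhere.

At an irregular state, the square roots of the two occupancies differ by at least $\eta^2/4$ times the larger square root. So (6) gives

$$\sum_{s\text{ irregular}}\big(\hat\rho^0(s)+\rho_\theta^0(s)\big)\preceq\eta^{-4}\epsilon_\theta^2.\tag{15}$$

Define

$$u^0_\theta(i)=\frac{x_\theta(i)}{\hat\rho^0(i)}-\frac{x_\theta(s)}{\hat\rho^0(s)},\qquad u_\theta(i)=(1+y_\theta(s))u_\theta^0(i),\qquad r_\theta=\frac{\eta\sigma}{w_\theta}.$$

We have $\sum_a\pi_0(i)u_\theta(i)=0$. Since $\hat\rho^0=(1+O(H\eta))m$, (4) gives $\|u_\theta^0\|_\infty\preceq w_\theta$, and so $\|r_\theta u_\theta\|_\infty\le\sigma/2$. Solving (2) layer by layer therefore produces a policy $\pi^\theta\in\mathcal B$ with $\alpha_\theta^{\pi^\theta}=r_\theta u_\theta$.

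For any cost $c\in[-1,1]^d$, with advantage $\mathsf A$ under $P_\theta$, identity (1) gives

$$\langle\rho_\theta^{\pi^\theta}-\rho_\theta^0,c\rangle=r_\theta\sum_i\frac{(1+y_\theta(s))\rho^0_\theta(s)}{\hat\rho^0(s)}x_\theta(i)\mathsf A(i),\qquad\langle x_\theta-\rho_\theta^0,c\rangle=\sum_ix_\theta(i)\mathsf A(i).$$

The fraction equals $1$ at regular states. By (4) and (15),

$$\|\rho_\theta^{\pi^\theta}-(1-r_\theta)\rho_\theta^0-r_\theta x_\theta\|_1\preceq r_\theta w_\theta\eta^{-4}\epsilon_\theta^2=\eta^4\epsilon_\theta^2.$$

Since $\Gamma_\theta$ is convex, Lipschitz and zero at $x_\theta$,

$$G_\theta(\pi^\theta)\le(1-r_\theta)G_\theta(\pi_0)+\epsilon_\theta^2.\tag{16}$$

**Step 4: the step helps on average.** Define the rates of improvement

$$D_\theta=2\bar G(\pi_0)-\langle\gamma,u_\theta\rangle,\qquad D^0_\theta=2\bar G(\pi_0)-\langle\gamma,u_\theta^0\rangle .$$

We have $\mathbb E_\mu u_\theta^0=\hat\alpha^{\bar\pi}$. By (1) and (2),

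$$\langle\gamma',\hat\alpha^{\bar\pi}\rangle=-\beta\Delta(\pi_0),\qquad\langle\gamma'',\hat\alpha^{\bar\pi}\rangle=-2v\eta^{-2}\sum_i\frac{m(s)}{\hat\rho^0(s)}(\lambda_i-1)^2\le-vb(\pi_0).$$

Hence $\mathbb E_\mu D_\theta^0\ge\bar F(\pi_0)=v$. Since $|\gamma''|\le4v/\eta$ and $|y_\theta|\le\eta^2$,

$$D^0_\theta-D_\theta=\beta X_\theta+O^*(\eta vw_\theta),\qquad X_\theta=\sum_ix_\theta(i)\hat{\mathsf A}(i)y_\theta(s).\tag{17}$$

We have $\hat\rho^0(s)|y_\theta(s)|\le2|\hat\rho^0(s)-\rho^0_\theta(s)|\preceq\epsilon_\theta$. So $|X_\theta|\preceq w_\theta\epsilon_\theta$.

The mean of $X_\theta$ needs a sharper bound. At every state,

$$\hat\rho^0(s)y_\theta(s)=\hat\rho^0(s)-\rho_\theta^0(s)+O^*(\eta^{-4}\epsilon_\theta^2).$$

At regular states the remainder is $(\hat\rho^0(s)-\rho_\theta^0(s))^2/\rho_\theta^0(s)\preceq\epsilon_\theta^2$. At the others it is bounded by (15). Also $m(i)/\hat\rho^0(s)=\pi_0(i)(1+O(H\eta))$. Therefore

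$$\mathbb E_\mu X_\theta=\sum_i\pi_0(i)\hat{\mathsf A}(i)\big(\hat\rho^0(s)-\mathbb E_{\mu^i}\rho_\theta^0(s)\big)+O^*(\eta\epsilon+\eta^{-4}\epsilon^2).$$

Because $\sum_a\pi_0(i)\hat{\mathsf A}(i)=0$, we may replace $\hat\rho^0(s)$ in this sum by $\mathbb E_\mu\rho^0_\theta(s)$. Apply (H1) to the indicator of visiting $s$, and then (6):

$$|\mathbb E_\mu\rho^0_\theta(s)-\mathbb E_{\mu^i}\rho^0_\theta(s)|\le3\zeta_i\sqrt{\mathbb E_\mu\rho^0_\theta(s)}+2\zeta_i^2\le3\zeta_i\sqrt{\hat\rho^0(s)}+O^*(\epsilon^2).$$

Advantages are martingale increments of the total loss, so $\sum_i\hat\rho^0(i)\hat{\mathsf A}(i)^2\le H^2$. Cauchy–Schwarz now gives

$$\mathbb E_\mu X_\theta\le3H\zeta+O^*(\eta\epsilon+\eta^{-4}\epsilon^2)\le\xi/4.$$

With (11) and (17), we conclude that $\mathbb E_\mu D_\theta\ge v/2$.

**Step 5: the step helps for many hypotheses.** Let $U=\mathbb E_\mu D_\theta^+\ge v/2$, so that $\mathbb E_\mu|D_\theta|\le2U$. By (11) and (17),

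$$|D_\theta-D_\theta^0|\preceq w_\theta v\eta^{-1}(1+\epsilon_\theta/\epsilon).$$

Consequently $\mathbb E_\mu|D_\theta^0|\preceq U/\eta$.

Since $\sum_ix_\theta(i)=H$, we can write $D_\theta^0=\langle f,x_\theta\rangle$ with $\|f\|_2\preceq v+\beta+v/(\eta\delta^2)$. By (11), $\delta^3\|f\|_2\preceq v/\eta$. Inequality (3) then yields

$$|D_\theta|\preceq w_\theta U\eta^{-1}(1+\epsilon_\theta/\epsilon).$$

Under $q$, the variable $D_\theta^+/w_\theta$ thus has mean $U/W$ and second moment $\preceq U^2\eta^{-2}$. By the Paley–Zygmund inequality, it is at least $U/(2W)\ge\eta v$ with probability at least $2\eta^3$. By Markov's inequality, $q(\epsilon_\theta>\eta^{-2}\epsilon)\le\eta^3$. So the set

$$\Theta_0=\{\theta:\ D_\theta\ge\eta vw_\theta,\ \ \epsilon_\theta\le\eta^{-2}\epsilon\}$$

has $q(\Theta_0)\ge\eta^3$. On $\Theta_0$ we have $r_\theta D_\theta\ge\eta^9v$ and $\epsilon_\theta^2\le\eta^{26}v$. The error in (14) is then $O^*(\eta^{23/2}v)$, which is at most $\kappa v$.

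**Step 6: the contradiction.** Let $F_\theta=(2G_\theta+\psi)^+$ on $\mathcal B$, with $\theta\sim q(\cdot\mid\Theta_0)$. We check the hypotheses of Lemma 2. Condition (a) follows from (12), since $2\eta^{-3}\eta^{15}\le\kappa$. Condition (b) follows from (6). Condition (c) follows from (14) and the convexity of $\Gamma_\theta$.

For (d), fix $\pi'\in\mathcal B$ and let $\Lambda$ denote likelihood ratios to $\bar\pi$. By (H1) and (6),

$$\|\rho_\theta^\pi-\rho_\theta^{\pi'}-\hat\rho^\pi+\hat\rho^{\pi'}\|_1\le H\sum_\tau|\Lambda_\pi-\Lambda_{\pi'}|\,|p_\theta^{\bar\pi}-\hat p^{\bar\pi}|\preceq\epsilon_\theta\,\mathsf h(\hat p^\pi,\hat p^{\pi'})+\epsilon_\theta^2 .$$

Here we used $|\Lambda_\pi-\Lambda_{\pi'}|\le3|\sqrt{\Lambda_\pi}-\sqrt{\Lambda_{\pi'}}|$. By (H3) and (H2), $\mathsf h(\hat p^\pi,\hat p^{\pi'})\preceq\mathsf h(\hat\rho^\pi,\hat\rho^{\pi'})$. The display is therefore $\preceq\eta^{13}(v+\mathsf h^2(\hat\rho^\pi,\hat\rho^{\pi'}))$. Together with (13), this proves (d) for the following convex function of $\hat\rho^\pi$:

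$$\Big(2\Gamma_\theta(\rho_\theta^{\pi'}+\hat\rho^\pi-\hat\rho^{\pi'})+\psi(\pi_0)+\langle\gamma,\hat\alpha^\pi\rangle\Big)^+.$$

Lemma 2 now gives $\mathbb E\min F_\theta\ge(1-\eta^{10})v$. On the other hand, (14), (16) and $r_\theta D_\theta\ge\eta^9v$ give

$$F_\theta(\pi^\theta)\le(1-\eta^9)v+2|G_\theta(\pi_0)-\bar G(\pi_0)|+2\epsilon_\theta^2+\kappa v .$$

By (12), the mean of the right side is at most $(1-\eta^9+3\eta^{11})v<(1-\eta^{10})v$. This is a contradiction. □

### A.6 Proof of Proposition 2 in Section 6

Let $\varepsilon_t,\varepsilon'_t$ be independent uniform signs. In each part, averaging over the adversary's randomness yields a deterministic adversary.

**(a)** Take $H=1$ and three actions. In instance $j$, action $j$ costs $\varepsilon_t'$, and the other two cost $\varepsilon_t$ and $-\varepsilon_t$. The uniform mixture of those two is feasible.

The observed cost is always a fresh uniform sign, so $\pi_t$ has the same law in all three instances. Given $\pi_t$, the expected violation in instance $j$ is at least $\pi_t(j)/2$. The average over $j$ is $1/6$ per episode.

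**(b)** Take $H=2$. Action 1 at $s_0$ leads to a state $s$ with probability $p$. In all other cases the next state is $s'$. The costs are $3\varepsilon_t/4$ at $s$, $-\varepsilon_t/4$ at $s'$, and zero at $s_0$.

A policy playing action 1 with probability $y$ has expected violation $|yp-1/4|/2$, and $y=1/(4p)$ is feasible. Compare $p=1/2$ with $p=1/2+\omega$, where $\omega=1/(8\sqrt T)$. For every $y$, the two expected violations sum to at least $\omega/8$.

The two laws of the history have KL divergence at most $4T\omega^2=1/16$, and hence total variation at most $1/4$. So the two expected cumulative violations sum to at least $3\omega T/32$.

**(c)** Take $H=2$ and four actions. Action $a$ at $s_0$ leads to states $(a,+)$ and $(a,-)$ with equal probability. Their costs are $g_t(a)\pm N_t$, where the $N_t$ are independent centred Gaussians of variance $1/(16\ln(8T))$. The cost at $s_0$ is zero.

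Draw $x$ uniformly from the three-dimensional simplex. With $y_t=\pi_t(\cdot\mid s_0)$, set

$$g_t(a)=\omega\,\frac{\langle e_a-x,\ y_t-x\rangle}{\|y_t-x\|_2^2},\qquad\omega=\frac{\omega_0}{\sqrt{T\ln(8T)}},$$

where $\omega_0$ is a small absolute constant. Then $x$ has cost $0$, and $z_t=\omega$. Also $|g_t(a)|\le2\omega/\|y_t-x\|_2$.

First ignore the requirement that costs lie in $[-1,1]$. Compare this experiment with a null experiment that reports $z_t=\omega$ but shows the costs $\pm N_t$. Under the null, $y_t$ is independent of $x$. In dimension three, $\mathbb E_x\|y-x\|_2^{-2}=O(1)$ uniformly in $y$. So the KL divergence from the null law of $x$ and the history to the actual law is $O(\omega_0^2)$.

Under the null, the probability that some $\|y_t-x\|_2<4\omega$ is $O(T\omega^3)$. For small $\omega_0$, Pinsker's inequality and a Gaussian tail bound show that the actual experiment has $\|y_t-x\|_2\ge4\omega$ and $|N_t|\le1/2$ for all $t$ with probability at least $1/2$.

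On this event all costs lie in $[-1,1]$. Let the adversary use zero costs from the first episode in which either condition fails. It is then a valid adversary, and $\mathbb E\mathcal Z_T\ge\omega T/2$. □
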